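# A Sharp Density Threshold for Superresolution of Poisson Distributed Emitters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Point emitters form a Poisson process of density $\rho$ in $\mathbb R^d$, $d\ge2$, and their brightnesses are independent with a positive Lipschitz density on a compact interval. They are imaged through a known integrable point spread function with passband $\Omega$. If $(d+1)\rho<\operatorname{vol}\Omega$, a local estimator finds all emitters in a unit cube with error $\sigma^{1-\varepsilon}$, with probability tending to one as the noise level $\sigma$ tends to zero. No separation is assumed, and the admissible noise does not depend on the field of view. The estimator searches a list of size quasi-polynomial in $1/\sigma$. If $\Omega$ is bounded and $(d+1)\rho>\operatorname{vol}\overline\Omega$, even the noiseless image of the whole space does not determine the positions. For the planar Gaussian $e^{-b\|t\|^2}$ with white noise, the largest resolvable density is asymptotic to $\frac{b}{3\pi}\log(1/\sigma)$.

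## 1. Introduction

A fluorescence image is a blurred and noisy picture of a measure $\sum_jc_j\delta_{t_j}$. Deconvolution turns it into low-frequency values of an exponential sum. Ehler, Kunis, Peter and Richter [9] recover the parameters from such values by a randomized multivariate matrix pencil method. Their theorem concerns exact data and a bandwidth inversely proportional to the minimal separation, while their experiments show that noise limits the usable bandwidth. This raises a basic question: how many emitters per unit volume can be located from one image?

Existing stability results assume separated nodes [2, 3, 10, 11] or control the size and geometry of clusters [6, 13]. Randomly placed emitters at a fixed density contain ever closer pairs and ever larger clusters as the field grows. The pencil also has an algebraic limit. It treats at most $(n+1)^d$ emitters with $(2n+2)^d$ samples, so it spends $2^d$ samples on an emitter with $d+1$ real parameters.

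For generic symmetric tensors, the parameter count governs exact identifiability [1, 4, 5], but these results give no noise tolerance that is uniform in the number of terms. Noise-robust thresholds at the parameter count are known in compressed sensing with random measurement matrices [15]. In microscopy, the measurement is fixed by the optics.

We prove that for Poisson distributed emitters with random brightnesses, in dimension $d\ge2$, the critical density of a bounded passband $\Omega$ with negligible boundary is
$$\rho_*=\frac{\operatorname{vol}\Omega}{d+1}.$$
Below $\rho_*$, recovery is global, needs no initial guess, and has error $\sigma^{1-\varepsilon}$ at small noise level $\sigma$. Above $\rho_*$, every estimator fails at some fixed accuracy, even without noise. For the Gaussian point spread function of [9] and white noise, we obtain the sharp asymptotic relation between density and noise. These are information-theoretic results: our estimator is an exhaustive search, and we do not claim that it is practical.

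The central step is a quantitative form of Terracini's lemma, which underlies the identifiability arguments of [4, 5]. It forces two typical configurations with nearly equal data to share most of their nodes. An interpolation argument then removes the remaining discrepancies.

Section 2 proves recovery and ambiguity theorems for exponential sums. Section 3 applies them to the imaging model.

## 2. Reconstruction of dense exponential sums from low frequencies

Throughout, $d\ge2$ and
$$G=\sum_jc_j\delta_{t_j},$$
where $\{t_j\}$ is a Poisson process of intensity $\rho>0$ on $\mathbb R^d$. The weights $c_j$ are independent of the positions and of each other. They have a common positive Lipschitz density on an interval $[c_-,c_+]\subset(0,\infty)$.

We write $|\cdot|$ for the maximum norm and for the induced distance on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. Put $Q_L=[-L/2,L/2)^d$. A finite list of pairs $(t,c)$ is **$\delta$-correct** on a cube if it can be matched bijectively with the emitters in that cube so that positions and weights differ by at most $\delta$. The spectrum of $f$ is the support of $\hat f(\xi)=\int f(t)e^{-2\pi i\langle\xi,t\rangle}dt$.

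**Theorem 2.1.** *Let $\Omega$ be open with $\operatorname{vol}\Omega>(d+1)\rho$, and let $0<\varepsilon<1/10$. There is a compact $K\subset\Omega$ such that, for every sufficiently small $\tau>0$, there exist*

- *at most $\log^{d+1}(1/\tau)$ Schwartz functions $f$ with spectrum in $K$ and with $L^1$ and $L^2$ norms at most $\log^{d+1}(1/\tau)$, and*
- *a decoder that compares its input with at most $\exp(\log^{d+2}(1/\tau))$ stored vectors,*

*with the following property. With probability $1-O(\tau^\varepsilon)$, the decoder turns any approximations of the numbers $\int f\,dG$ with errors at most $\tau$ into a list that is $\tau^{1-9\varepsilon}$-correct on $Q_1$.*

For the converse, fix a compact set $K=-K$. Call $G'=\sum_jc_j'\delta_{t_j'}$ a **twin** of $G$ if
$$\sum_j\big(|t_j'-t_j|+|c_j'-c_j|\big)\le1,\qquad \sum_j\big(c_j'e^{-2\pi i\langle\xi,t_j'\rangle}-c_je^{-2\pi i\langle\xi,t_j\rangle}\big)=0\quad(\xi\in K).$$
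A possibly random observation of the configuration is **$\delta$-blind** if its laws under any two twins are within total variation distance $\delta$.

**Theorem 2.2.** *Suppose $\operatorname{vol}K<(d+1)\rho$. For every $\gamma>0$ there is $\delta>0$ such that every estimator based on a $\delta$-blind observation satisfies*
$$\mathbb P\big(Q_1\text{ contains an emitter and the estimate is }\delta\text{-correct on }Q_1\big)\le\gamma .$$

### 2.1. Interpolation at random nodes

For finite $\Gamma\subset\mathbb Z^d$, let $\Pi(\Gamma)$ be the span of the functions $e_\xi(u)=e^{2\pi i\langle\xi,u\rangle}$, $\xi\in\Gamma$, with the supremum norm $\|\cdot\|$ on $\mathbb T^d$. Put $B_r=\{\xi\in\mathbb Z^d:|\xi|\le r\}$. The **jet functionals** at $u$ are $p\mapsto p(u)$ and $p\mapsto\partial_\ell p(u)/(2\pi i)$, $\ell=1,\dots,d$.

The parameter $L$ is always sufficiently large, and constants do not depend on it. Derivatives of trigonometric polynomials are estimated by Bernstein's inequality.

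**Lemma 2.3.** *Let $P\ne0$ be a Laurent polynomial in $q$ variables with integer coefficients. Suppose the exponents of each variable lie in an interval of length $D\ge1$. At independent uniform points of the unit circle, and for $y>0$,*
$$\mathbb P\big(\log|P|<-12D(\sqrt{qy}+y)\big)\le e^{-y}.$$

*Proof.* By Jensen's formula, the mean of $\log|P|$ in one variable is at least the logarithm of the modulus of the leading coefficient. Iteration gives $\mathbb E\log|P|\ge0$.

In one variable $z$, the centered function $Y=\log|P|-\mathbb E_z\log|P|$ is a sum of at most $D$ terms $\log|z-r|$ with $|r|\le1$, after reflecting roots in the circle. Each term is at most $\log2$. Also $\mathbb E|z-r|^{-1/2}\le2$, because $|z-r|\ge\frac12|z-r/|r||$ for $r\ne0$. Hölder's inequality gives $\mathbb E_ze^{|Y|/(2D)}\le4$.

Expose the variables successively. The martingale differences $\Delta_i$ of $\log|P|$ are averages of such functions $Y$, so they satisfy the same bound conditionally on the past. Expanding the exponential gives
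$$\mathbb E[e^{-s\Delta_i}\mid\text{past}]\le1+32D^2s^2\qquad(0\le s\le1/(4D)).$$
Chernoff's inequality with $s=\min\{1,\sqrt{y/q}\}/(4D)$ proves the claim. ∎

A **block** is a translate of $\{0,\dots,m-1\}^d$ by an element of $m\mathbb Z^d$, where $m=(d+1)!$. The next proof uses the cutting method of [7, 8].

**Lemma 2.4.** *Let $\Gamma\subset B_{CL}$ be a nonempty union of blocks, and take $\#\Gamma/(d+1)$ independent uniform nodes in $\mathbb T^d$. With probability at least $1-e^{-L}$, the square matrix of their jet functionals in the basis $(e_\xi)_{\xi\in\Gamma}$ satisfies $\log|\det|\ge-O(L^{d+1/2})$.*

*Proof.* The determinant is an integer Laurent polynomial in the $O(L^d)$ variables $z_{j,\ell}=e^{2\pi iu_{j,\ell}}$, of degree $O(L)$ in each. Since $(d+3)/2\le d+1/2$, Lemma 2.3 with $y=L$ proves the claim once the polynomial is nonzero. Call $\Gamma$ regular in that case.

Any $d+1$ affinely independent points form a regular set. If two regular sets are strictly separated by a hyperplane with integer normal $\nu$, their union is regular. Indeed, replace $z_{j,\ell}$ by $s^{\nu_\ell}z_{j,\ell}$ for the nodes assigned to the upper set. In the Laplace expansion along their rows, the highest power of $s$ occurs only in the product of the two determinants.

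It remains to cut a block by successive hyperplanes into affinely independent sets of $d+1$ points. We use induction on the dimension $i\le d$. If $S\subset\mathbb Z^{i-1}$ is a piece with $i$ points, order $S\times\{0,\dots,m-1\}$ by the last coordinate, breaking ties by a generic linear functional. Cut it into runs of $i+1$ consecutive points. Each run projects onto $S$ and has two points with the same projection, so it is affinely independent. ∎

Functionals $\phi_1,\dots,\phi_h$ are **$A$-free on $\Gamma$** if there are dual polynomials $p_j\in\Pi(\Gamma)$ with $\phi_i(p_j)=\delta_{ij}$ and $\|p_j\|\le A$. We use determinants to count small singular values, as in Lück's approximation theorem [14].

**Lemma 2.5.** *Suppose $|\phi_i(e_\xi)|\le R$ for $i\le h$ and $\xi\in\Gamma$, where $R\ge1$.*

*(a) If $h=\#\Gamma$ and $|\det(\phi_i(e_\xi))|\ge e^{-E}$, then for every $\lambda>0$ one can remove at most $(E+h\log(hR))/\lambda$ functionals so that the rest are $he^\lambda$-free on $\Gamma$.*

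*(b) If the functionals are $A$-free on $\Gamma$, with $A\ge1$, then for every $z\in\mathbb T^d$ there is $p\in\Pi(\Gamma)$ with $p(z)=1$ and $\|p\|\le(h+1)^2AR$ that is annihilated by all but at most one of them.*

*Proof.* (a) All singular values are at most $hR$, so at most the stated number lie below $e^{-\lambda}$. Let $W$ be the span of the left singular vectors of the other singular values. In a basis matrix of $W$, select a square submatrix of maximal absolute determinant. By Cramer's rule, $W$ has a basis that equals the identity on the selected rows and has all entries of modulus at most one. These vectors have preimages of Euclidean norm at most $\sqrt h\,e^\lambda$, which are the coefficient vectors of the dual polynomials.

(b) Fix $\xi\in\Gamma$ and write $e_\xi=p_0+\sum_i\phi_i(e_\xi)p_i$. Every $\phi_i$ annihilates $p_0$. One of the $h+1$ summands has modulus at least $1/(h+1)$ at $z$. Normalize that summand. ∎

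For $u\ne z$, choose a coordinate $\ell$ attaining $|u-z|$ and put
$$q_{u,z}(x)=\frac{e^{2\pi ix_\ell}-e^{2\pi iu_\ell}}{e^{2\pi iz_\ell}-e^{2\pi iu_\ell}}.$$
This polynomial vanishes at $u$, equals one at $z$, and has norm at most $1/|u-z|$. Products of such factors are a standard tool in superresolution, cf. [13].

Finally, fix
$$\theta=\frac1{20d},\qquad a=1-\frac\theta2,\qquad a<a'<1 .$$
For every $\eta>0$, Ingham's construction [12] by infinite products of squared sinc functions gives a **window** $w$ with spectrum in $[-\eta,\eta]^d$ such that
$$0\le w\le w(0)=1,\qquad w\ge\tfrac12\ \text{ on }Q_4,\qquad|\partial^\beta w(t)|\le C_\beta e^{-|t|^{a'}}\ \text{ for all }\beta. \tag{2.1}$$

### 2.2. Typical configurations

Assume the hypotheses of Theorem 2.1. Choose a compact $\Omega_0$ with $\operatorname{vol}\Omega_0>(d+1)\rho$ and $\eta>0$ with $K:=\Omega_0+[-4\eta,4\eta]^d\subset\Omega$. Define $L$ and three auxiliary quantities by
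$$\tau=e^{-L^a},\qquad H=L^{d-1/10},\qquad\lambda=L^{3/5},\qquad\zeta=e^{-L^{3/4}}.$$
Let $\Gamma_0$ be the union of the blocks whose cubes of side $m$ meet $L\Omega_0$, and let $\Gamma=\Gamma_0+B_{2\eta L}$. Then $\#\Gamma_0\ge L^d\operatorname{vol}\Omega_0$.

A **configuration** $X$ consists of $k$ pairs $(t_j,c_j)\in Q_L\times[c_-,c_+]$. Its nodes are $u_j=t_j/L\in\mathbb T^d$. A node is **interior** if $t_j\in Q_{L-4L^{9/10}}$. Besides $w$, we use the flat window
$$v=\Big(\int w\Big)^{-1}w*\mathbf 1_{Q_{L-2L^{9/10}}}.$$
It satisfies $0\le v\le1$, and $v(t_j)\ge1/2$ at interior nodes. Define
$$F_v(X)=\Big(\sum_jc_jv(t_j)e_\xi(u_j)\Big)_{\xi\in\Gamma},$$
and define $F_w(X)$ in the same way.

Let $C_0=8d\rho$, and let $C_1$ be a sufficiently large constant. We call $X$ **typical** if it has the following five properties.

**(T1)** $|k-\rho L^d|\le H$, and at most $C_0H$ nodes are not interior.

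**(T2)** There is a set $X_0$ of interior nodes, omitting at most $C_1H$ nodes of $X$, whose jet functionals are $e^{2\lambda}$-free on $\Gamma_0$. Moreover, $X_0$ is a union of at most $C_1$ groups, in each of which the point evaluations are $e^{2\lambda}$-free on $B_{\eta L}$.

**(T3)** For every set $S$ of at most $H\log L$ nodes and every $z\in\mathbb T^d\setminus S$, there is $p\in\Pi(B_{L^{1-\theta}})$ with $p(z)=1$, $p|_S=0$ and
$$\|p\|\le e^{L^{1-\theta}}\prod_{u\in S}\max\Big\{1,\frac1{L|u-z|}\Big\}.$$

**(T4)** Let $X'$ be any configuration with $k'$ nodes that satisfies (T1) and $|F_v(X)-F_v(X')|\le\zeta$. Every family of jet functionals at interior nodes of $X$ and $X'$ that is $e^{14\lambda}$-free on $\Gamma$ has at most $(d+1)k'+(C_0+1)H$ members.

**(T5)** Every $t_j\in Q_4$ has distance at least $\tau^\varepsilon$ from $\partial Q_1$ and satisfies $\prod_{i\ne j}\max\{1,2/|t_i-t_j|\}\le\tau^{-\varepsilon}$.

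Property (T4) is the quantitative Terracini lemma. It says that the tangent spaces of two configurations with the same data together span little more than one of them.

**Lemma 2.6.** *The restriction $X$ of $G$ to $Q_L$ is typical outside an event of probability $O(\tau^\varepsilon)$.*

*Proof.* Poisson tail bounds give (T1) with probability $1-O(e^{-L})$. By the Mecke formula, the expected sum over $t_j\in Q_4$ of the products in (T5) is
$$\rho\,4^d\exp\Big(\rho\int\big(\max\{1,2/|t|\}-1\big)dt\Big),$$
which is finite because $d\ge2$. The expected number of emitters within $\tau^\varepsilon$ of $\partial Q_1$ is $O(\tau^\varepsilon)$. Hence (T5) fails with probability $O(\tau^\varepsilon)$.

For the other properties, condition on a value of $k$ allowed by (T1). The nodes are then independent and uniform.

*Property (T2).* Add independent nodes until there are $\#\Gamma_0/(d+1)$. Lemmas 2.4 and 2.5(a) give an $e^{2\lambda}$-free family after removing $O(L^{d+1/2}/\lambda)=O(H)$ functionals. Next, divide the labels into $O(1)$ groups, each small enough for the same argument to apply on the union of the blocks contained in $B_{\eta L}$. Discard all nodes that lost a functional and all nodes that are not interior. The failure probability is $O(e^{-L})$.

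*Property (T3).* For each $h\le k$, fix $h$ frequencies in $\{0,\dots,D_h\}^d$, where $D_h=\lceil h^{1/d}\rceil$. The corresponding Vandermonde determinant is a nonzero integer polynomial. Apply Lemma 2.3 with $y=L+h\log(2k)$ and take a union bound. With probability at least $1-e^{-L}$, every set of $h$ nodes, for every $h$, satisfies
$$\log|\det|\ge-CD_h(L+h\log L).$$

Suppose $h$ nodes of $S$ remain to be annihilated, where $\sqrt L\le h\le H\log L$. Apply Lemma 2.5(a) with parameter $C'D_h(L/h+\log L)$, so that at most $h/4$ functionals are removed. Then apply Lemma 2.5(b). We obtain a polynomial in $\Pi(B_{D_h})$ that equals one at $z$ and vanishes at at least half of these nodes. Here $D_h=O(L^{1-2\theta}\log L)$, and $D_hL/h\le2L^{3/4}$ because $d\ge2$. The logarithm of its norm is therefore $O(L^{1-2\theta}\log^2L)$.

After $O(\log L)$ rounds, fewer than $\sqrt L$ nodes remain. Annihilate them with the factors $q_{u,z}$. The product of all these polynomials satisfies (T3).

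*Property (T4).* Fix $k'$. Describe a pair $(X,X')$ by the vector $y$ of the $(d+1)(k+k')$ real coordinates
$$u_j,\quad\alpha_j=c_jv(t_j),\quad u_j',\quad\alpha_j'=c_j'v(t_j').$$
Put $\Phi_y(p)=\sum\alpha_jp(u_j)-\sum\alpha_j'p(u_j')$. Each partial derivative of $\Phi_y$ is a jet functional times a scalar. At an interior node, the modulus of this scalar is bounded below. A family violating (T4) thus corresponds to a set $I$ of coordinates, and fewer than $(d+1)k-(C_0+1)H$ coordinates lie outside $I$.

Sort all violating pairs $(y,I)$ into classes by recording

- the set $I$,
- every coordinate of $y$ on a grid of mesh $e^{-15\lambda}$, and
- every coordinate outside $I$ on a grid of mesh $\zeta$.

The number of classes is at most
$$e^{O(\lambda L^d)}\,\zeta^{-(d+1)k+(C_0+1)H}. \tag{2.2}$$

Let $y,\tilde y$ lie in one class, and put $\Delta=|y-\tilde y|\le e^{-15\lambda}$. For $i\in I$, let $p_i$ be the dual polynomial at $y$. Both $\Phi_y(p_i)$ and $\Phi_{\tilde y}(p_i)$ have modulus at most $\#\Gamma\,\zeta e^{14\lambda}$. In the Taylor expansion at $y$, the only coordinate of $I$ in the linear term is $i$. Hence
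$$|y_i-\tilde y_i|\le L^Ce^{14\lambda}(\zeta+\Delta^2).$$
The other coordinates differ by at most $\zeta$. Since $L^Ce^{14\lambda}\Delta\le1/2$, it follows that $\Delta\le e^{15\lambda}\zeta$.

Given the positions, the $\alpha_j$ at interior nodes are independent and have bounded densities. The probability that $X$ satisfies (T1) and is the first component of a pair in a given class is therefore at most $(Ce^{15\lambda}\zeta)^{(d+1)k-C_0H}$. Multiplying by (2.2) and summing over $k'$ bounds the failure probability by
$$e^{O(\lambda L^d)}\zeta^H=\exp\big(O(L^{d+3/5})-L^{d+13/20}\big)\le e^{-L}.$$
Since $e^{-L}\le\tau$, the lemma follows. ∎

### 2.3. Recovery below the parameter count

**Proposition 2.7.** *Let $X,X'$ be typical, with $|F_v(X)-F_v(X')|\le\zeta$ and $|F_w(X)-F_w(X')|\le5\tau$. Then their emitters in $Q_1$ can be matched bijectively with errors at most $\tau^{1-9\varepsilon}$.*

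*Proof. Step 1: most nodes are paired.* Fix a group of $X_0'$, and let $Z$ consist of its nodes at distance more than $e^{-3\lambda}$ from $X_0$. For $z\in Z$, Lemma 2.5(b) gives a polynomial in $\Pi(\Gamma_0)$ of norm at most $e^{3\lambda}$ that equals one at $z$. Its jets vanish on $X_0$, except possibly at one node $u$.

Multiply it by $q_{u,z}^2$ and by the dual polynomial of $z$ in its group. The result $P_z\in\Pi(\Gamma)$ has norm at most $e^{11\lambda}$. Its jets vanish on all of $X_0$, and $P_z(z')=\delta_{zz'}$ for $z'\in Z$.

Replace each dual polynomial $p$ of a jet functional on $X_0$ by $p-\sum_{z\in Z}p(z)P_z$. This shows that the jets on $X_0$ together with the evaluations on $Z$ are $e^{14\lambda}$-free on $\Gamma$. By (T4),
$$(d+1)\#X_0+\#Z\le(d+1)k'+O(H).$$
Now (T1) and (T2) give $\#Z=O(H)$.

By (T2) and Bernstein's inequality, distinct nodes of $X_0$ are more than $2e^{-3\lambda}$ apart, and the same holds for $X_0'$. Summing over the groups, all but $O(H)$ nodes of $X$ and $X'$ therefore form disjoint pairs $(u,u')\in X_0\times X_0'$ with $|u-u'|\le e^{-3\lambda}$.

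*Step 2: annihilating the pairs.* For each pair take the functional $p(u)$ and, if $u'\ne u$, the functional $(p(u')-p(u))/|u'-u|$. The latter differs from a directional derivative at $u$ by $O(L^2e^{-3\lambda}\|p\|)$.

By (T2), the values and these directional derivatives have dual polynomials of norm $O(e^{2\lambda})$. The matrix of our functionals on these polynomials differs from the identity by $O(L^2e^{-\lambda})$ in each entry, and it has $O(L^d)$ rows. A Neumann series shows that our functionals are $e^{3\lambda}$-free on $\Gamma_0$.

By Lemma 2.5(b), for every $z$ there is a polynomial in $\Pi(\Gamma_0)$ of norm at most $e^{4\lambda}$ that equals one at $z$ and vanishes on all pairs but at most one.

*Step 3: isolating one emitter.* Let $(t,c)$ be an emitter of $X$ in $Q_1$, with node $z$. Let $z'$ be a nearest node of $X'$, belonging to the emitter $(t',c')$. Apart from $z$ and $z'$, the polynomial of Step 2 leaves $O(H)$ nodes of each configuration. Annihilate them by applying (T3) to $X$ and to $X'$ separately.

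By (T5), the product in (T3) for $X$ is at most $\tau^{-\varepsilon}$. The product for $X'$ equals one if $L|z-z'|\ge1$. Otherwise $t'\in Q_4$, and every other position $t''$ of $X'$ satisfies $|t''-t|\ge|t''-t'|/2$. This product is then also at most $\tau^{-\varepsilon}$.

Since $\lambda$ and $L^{1-\theta}$ are $o(L^a)$, we obtain
$$P\in\Pi(\Gamma_0+B_{2L^{1-\theta}}),\qquad P(z)=1,\qquad\|P\|\le\tau^{-3\varepsilon},$$
vanishing at the other nodes of $X$ and at the nodes of $X'$ other than $z'$. For $q\in\Pi(B_1)$ with $\|q\|\le2$, testing $F_w(X)-F_w(X')$ against $Pq$ yields
$$|c\,w(t)q(z)-c'w(t')P(z')q(z')|\le\tau^{1-4\varepsilon}. \tag{2.3}$$

The choices $q(x)=e^{2\pi ix_\ell}-e^{2\pi iz_\ell'}$ give $|t-t'|\le\tau^{1-5\varepsilon}$. Consequently $|P(z')-1|\le C\tau^{1-8\varepsilon}$ and $|w(t)-w(t')|\le C\tau^{1-5\varepsilon}$. The choice $q=1$ in (2.3) now gives $|c-c'|\le\tau^{1-9\varepsilon}$.

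Since $\tau^{1-9\varepsilon}<\tau^\varepsilon$, (T5) shows that $t'\in Q_1$ and that distinct emitters have distinct partners. Exchanging $X$ and $X'$ shows that this injection is a bijection. ∎

*Proof of Theorem 2.1.* Use the test functions $v(t)e_\xi(t/L)$ and $w(t)e_\xi(t/L)$, $\xi\in\Gamma$. Their spectra lie in $K$. Their number and their norms are $O(L^d)$, which is at most $\log^{d+1}(1/\tau)$.

Their integrals against $G$ equal $F_v(X)$ and $F_w(X)$, plus contributions from outside $Q_L$. Outside $Q_L$, both the supremum and the integral of $v$ are at most $e^{-L^{4/5}}$, and those of $w$ are at most $\tau^2$. If $f\ge0$ has supremum and integral at most $r$, the Poisson exponential formula gives $\mathbb E\exp(\sum_jf(t_j)/r)\le e^{2\rho}$. Hence, with probability $1-O(e^{-L})$, the outside contributions are at most $\zeta/4$ and $\tau$, respectively.

Store a maximal family of typical configurations whose vectors $(F_v,F_w)$ are more than $\tau$ apart. Its size is at most
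$$(CL^d/\tau)^{4\#\Gamma}\le\exp(\log^{d+2}(1/\tau)).$$
Given approximations $(y_v,y_w)$, the decoder finds the first stored $X'$ with $|F_v(X')-y_v|\le\zeta/2$ and $|F_w(X')-y_w|\le3\tau$. It returns the emitters of $X'$ in $Q_1$, or the empty list if there is no such $X'$.

If $X$ is typical and the outside contributions are bounded as above, such an $X'$ exists by maximality, and Proposition 2.7 applies to it. Lemma 2.6 completes the proof. ∎

### 2.4. Ambiguity above the parameter count

Now let $K=-K$ be compact with $\operatorname{vol}K<(d+1)\rho$. We shall move one emitter and cancel the effect on $K$ by rapidly decaying motions of all the others.

Put $\omega(t)=e^{-|t|^a}$, and put $\omega_j=\omega(z)$ when $t_j\in z+Q_1$ with $z\in\mathbb Z^d$. Let $\mathcal H$ be the space of real trigonometric sums with frequencies in $K$, with norm $\|f\|_*=\|\omega f\|_{L^2}$.

The product of a window (2.1) and the inverse Fourier transform of the indicator of a large cube is a convolution kernel that reproduces $\mathcal H$. The Cauchy–Schwarz inequality and the subadditivity of $|t|^a$ therefore give
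$$|\partial^\beta f(t)|\le C_\beta\,\omega(t)^{-1}\|f\|_*. \tag{2.4}$$

**Lemma 2.8.** *Almost surely there is $A<\infty$ such that*
$$\|f\|_*\le A\sup_j\omega_j^{2/3}\big|\big(f(t_j),\nabla f(t_j)\big)\big|\qquad(f\in\mathcal H). \tag{2.5}$$

*Proof.* Choose $\eta$ with $\operatorname{vol}(K+[-2\eta,2\eta]^d)<(d+1)\rho$. Put
$$\Gamma=L(K+[-\eta,\eta]^d)\cap\mathbb Z^d,\qquad D=\lceil L^{1-2\theta}\rceil,$$
and let $\Gamma^+$ be the union of the blocks meeting $\Gamma+\{0,\dots,D\}^d$. With probability at least $1-2e^{-L}$, a given cube of side $L$ contains $\#\Gamma^+/(d+1)$ emitters whose nodes $u_j$ satisfy Lemma 2.4 for $\Gamma^+$. We claim that then
$$\|p\|\le e^{L^{1-\theta}}\max_j\big|\big(p(u_j),\nabla p(u_j)\big)\big|\qquad(p\in\Pi(\Gamma)). \tag{2.6}$$

Suppose that $p$ violates (2.6) and $\|p\|=1$. Then $|p|\ge1/2$ on a cube of side $c/L$. Tensor product Lagrange interpolation in that cube gives
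$$\|pq\|\ge L^{-CD}\|q\|\qquad\big(q\in\Pi(\{0,\dots,D\}^d)\big).$$
The jets of $pq$ at the nodes are at most $CLe^{-L^{1-\theta}}\|q\|$. Thus the jet matrix on $\Gamma^+$ has at least $D^d$ singular values below $e^{-L^{1-\theta}/2}$, and
$$\log|\det|\le-\tfrac12L^{d+1-(2d+1)\theta}+O(L^d\log L).$$
This contradicts Lemma 2.4, since $(2d+1)\theta\le1/8$.

For $z\in\mathbb Z^d$, apply (2.6) on $z+Q_L$ to the $L$-periodization of $f\,w(\cdot-z)$. After rescaling, it belongs to $\Pi(\Gamma)$. By (2.1) and (2.4), periodization changes the function and its gradient on $z+Q_L$ by at most $e^{-L^a}\|f\|_*/\omega(z)$. Hence
$$\sup_{z+Q_1}|f|\le e^{2L^{1-\theta}}\Big(\max_{t_j\in z+Q_L}\big|\big(f(t_j),\nabla f(t_j)\big)\big|+\frac{e^{-L^a}\|f\|_*}{\omega(z)}\Big).$$

Take $L=L_z=L_0+|z|^{1/2}$. The probability that this inequality fails for some $z$ tends to zero as $L_0\to\infty$. Multiply by $\omega(z)$ and sum over $z$, using $\omega(z)\le e^{L_z}\omega_j$ for $t_j\in z+Q_{L_z}$. If $N(f)$ denotes the supremum in (2.5), then
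$$\|f\|_*\le CN(f)\sum_z\omega(z)^{1/3}e^{3L_z}+C\|f\|_*\sum_ze^{2L_z^{1-\theta}-L_z^a}.$$
The first sum is finite because $a>1/2$. The second term is at most $\|f\|_*/2$ for large $L_0$. ∎

*Proof of Theorem 2.2.* Let $\hat t$ be the first position listed by the estimator, chosen arbitrarily if the list is empty. Add to $G$ an independent emitter $(t_0,c_0)$ with $t_0$ uniform on $Q_1$ and the same brightness law. By the Mecke formula, the probability in the theorem is at most $\rho\,\mathbb P(|\hat t-t_0|\le\delta)$, where the enlarged configuration is now observed. We show that this tends to zero uniformly in the estimator.

*Step 1: conditioning on a small box.* Fix $\gamma'>0$. Choose $A\ge1$ such that, with probability at least $1-\gamma'$, the original emitters satisfy (2.5) and $\sum_{j\ge0}\omega_j^{1/6}\le A$, where $\omega_0=1$.

Condition on the number of emitters in each cube $z+Q_1$, and label them at random within each cube. The vectors $x_j=(t_j,c_j)$ are then independent. Divide the range of each coordinate of $x_j$ into equal intervals of length between $\kappa\omega_j^{1/2}/2$ and $\kappa\omega_j^{1/2}$, where $\kappa=\kappa(A)$ is small. Condition also on the intervals that occur.

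Now $x=(x_j)_{j\ge0}$ lies in a compact infinite product $U$ of intervals. Since the logarithm of the brightness density is Lipschitz, the conditional law of $x$ is at most twice the uniform product measure $dx$ on $U$. With probability at least $1-\gamma'$, the sum bound holds and $U$ contains a point $\tilde x$ satisfying (2.5). Fix such $U$ and $\tilde x$. Below, $C'$ denotes constants that may also depend on $A$ and $\kappa$.

*Step 2: constructing twins.* Define $\Phi(t,c)\in\mathcal H^*$ by $\Phi(t,c)f=cf(t)$. By (2.4), it is smooth, and its second derivatives near $x_j$ are bounded by $C/\omega_j$. By (2.5) and the Riesz representation theorem in $\ell^2$, there are linear maps $V_j:\mathcal H^*\to\mathbb R^{d+1}$, $j\ge1$, with
$$\sum_{j\ge1}D\Phi(\tilde x_j)V_j(y)=y,\qquad|V_j(y)|\le CA\,\omega_j^{2/3}\|y\|.$$
The identity holds on each $f\in\mathcal H$.

Let $\mathbf e$ be the first position coordinate vector. For small $h>0$, consider the equation
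$$y=\Phi(x_0)-\Phi(x_0+h\mathbf e)-\sum_{j\ge1}\Big[\Phi(x_j+V_j(y))-\Phi(x_j)-D\Phi(\tilde x_j)V_j(y)\Big]. \tag{2.7}$$
For $x\in U$ and small $y$, the derivative of the right side in $y$ has norm at most
$$C\sum_j\omega_j^{-1}\big(\kappa\omega_j^{1/2}+A\omega_j^{2/3}\|y\|\big)A\omega_j^{2/3}\le CA^2(\kappa+A\|y\|)\le\tfrac12 .$$
The same estimate shows that the series converges uniformly in $\mathcal H^*$. The contraction principle gives a solution $y(x)$, continuous on $U$, with $\|y(x)\|\le Ch$. Differentiating (2.7) gives $\|\partial y/\partial x_i\|\le C'h\,\omega_i^{-1/3}$.

Define $(T_hx)_0=x_0+h\mathbf e$ and $(T_hx)_j=x_j+V_j(y(x))$ for $j\ge1$. By (2.7), $T_hx$ is a twin of $x$ for small $h$.

*Step 3: $T_h$ nearly preserves the measure.* The $j$th displacement is at most $C'h\,\omega_j^{2/3}$. Let $U_h\subset U$ consist of the points whose coordinates keep this distance from the ends of their intervals. Then $T_hU_h\subset U$, and $U_h$ has measure at least $1-C'h$.

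In the coordinates $x_j/\omega_j^{1/2}$, the Jacobian entries of $T_h-\mathrm{id}$ are bounded by $C'h\,\omega_j^{1/6}\omega_i^{1/6}$. Their absolute sum is at most $C'h$. Let $T_h^{(n)}$ move only $x_0,\dots,x_n$. With the other coordinates fixed, this map is injective and has determinant at least $1-C'h$.

Thus $T_h^{(n)}$ sends $dx|_{U_h}$ to a measure bounded by $(1+C'h)\,dx$. Testing against continuous functions and letting $n\to\infty$ gives the same bound for $T_h$. Applied to $1-S$, where $S:U\to[0,1]$ is measurable, it yields
$$\int_{U_h}S(T_hx)\,dx\ge\int_US(x)\,dx-C'h. \tag{2.8}$$

*Step 4: comparing the twins.* Let $S(x)=\mathbb P(|\hat t-t_0|\le\delta\mid x)$, and fix an integer $n$. For $h=3\delta,6\delta,\dots,3n\delta$, the events $|\hat t-t_0-h\mathbf e|\le\delta$ are disjoint. Blindness therefore gives
$$\sum_h\mathbf 1_{U_h}(x)\,S(T_hx)\le1+n\delta.$$
Integrating and using (2.8), we obtain for small $\delta$
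$$\mathbb P(|\hat t-t_0|\le\delta)\le\gamma'+2\big(1/n+\delta+C'n\delta\big).$$
Choose first $\gamma'$, then $n$, and then $\delta$. ∎

## 3. Application in superresolution microscopy

### 3.1. Mathematical model and critical density

Let $\varphi\in L^1(\mathbb R^d)$ be a real point spread function with passband $\Omega=\{\hat\varphi\ne0\}$. We observe
$$g=\varphi*G+\mathcal E .$$
The noise $\mathcal E$ is a random distribution, which may depend on $G$. It has **level $\sigma$** if
$$\mathbb E|\langle\mathcal E,\psi\rangle|\le\sigma\big(\|\psi\|_{L^1}+\|\psi\|_{L^2}\big)\qquad(\psi\in C_c^\infty).$$
This covers errors bounded pointwise by $\sigma$, and $\sigma$ times standard white noise. For $\varphi\ge0$, it also covers photon counting noise, with $\sigma$ proportional to the inverse square root of the exposure. Estimators may use $\varphi$, $\rho$, $\sigma$ and the brightness law.

**Theorem 3.1.** *Let $d\ge2$, and let $G$ be as in Section 2.*

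*(a) Suppose $(d+1)\rho<\operatorname{vol}\Omega$ and $0<\varepsilon<1$. For all sufficiently small $\sigma$, there is an estimator that reads $g$ only in a bounded window, depending on $\sigma$, and is $\sigma^{1-\varepsilon}$-correct on $Q_1$ with probability at least $1-\sigma^{\varepsilon/20}$ under every noise of level $\sigma$. It compares finitely many linear measurements of $g$ with at most $\exp(\log^{d+2}(1/\sigma))$ stored vectors.*

*(b) Suppose $\Omega$ is bounded and $(d+1)\rho>\operatorname{vol}\overline\Omega$. Then*
$$\lim_{\delta\to0}\ \sup\ \mathbb P\big(Q_1\text{ contains an emitter and the estimate is }\delta\text{-correct on }Q_1\big)=0,$$
*where the supremum runs over all estimators that see the noiseless image $\varphi*G$ on all of $\mathbb R^d$.*

*Proof.* (a) Apply Theorem 2.1 with $\varepsilon'=\varepsilon/10$ and $\tau=\sigma^{1-\varepsilon'}$. By Wiener's lemma, there is $\chi\in L^1$ with $\hat\chi(\xi)\hat\varphi(-\xi)=1$ on $K$. For each test function $f$, the function $\psi=\chi*f$ satisfies
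$$\int\psi\,(\varphi*G)=\int f\,dG.$$
Replace $\psi$ by a function in $C_c^\infty$ within distance $\sigma$ in both $L^1$ and $L^2$. Since $\mathbb E|\varphi*G(t)|\le\rho c_+\|\varphi\|_{L^1}$, the number $\langle g,\psi\rangle$ estimates $\int f\,dG$ with expected error $O(\sigma\log^{d+1}(1/\sigma))$.

By Markov's inequality, all errors are at most $\tau$ outside an event of probability $O(\sigma^{\varepsilon'}\log^{2d+2}(1/\sigma))$. The total failure probability is at most $\sigma^{\varepsilon'/2}$ for small $\sigma$, and $\tau^{1-9\varepsilon'}\le\sigma^{1-\varepsilon}$.

(b) Take $K=\overline\Omega$. For twins, the series $\varphi*(G'-G)$ converges in $L^1$ by Bernstein's inequality, and its Fourier transform vanishes. Twins therefore have the same image, and Theorem 2.2 applies. ∎

By translation, part (a) applies to every unit cube. The work is proportional to the volume examined. The expected fraction of incorrectly reconstructed cubes is at most $\sigma^{\varepsilon/20}$, however large that volume is.

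**Example 3.2.** An ideal circular aperture has as its passband a disc whose radius $R$ is twice the numerical aperture divided by the wavelength. Theorem 3.1 gives $\rho_*=\pi R^2/3$. For the numerical aperture $1.45$ and the $605$ nm quantum dots used in [9], this is about $24$ emitters per $\mu\mathrm m^2$. A pencil whose square sampling set lies in this disc is limited by its rank to the density $R^2/2$, about $11.5$ emitters per $\mu\mathrm m^2$.

### 3.2. Gaussian point spread functions

The transform of a Gaussian never vanishes, so Theorem 3.1(a) applies at every density. The restriction now comes from the noise. Let $V_d$ be the volume of the Euclidean unit ball.

**Theorem 3.3.** *Let $d\ge2$, let $\varphi(t)=e^{-b\|t\|_2^2}$, and fix the brightness law. Let the noise be $\sigma$ times standard white noise, independent of $G$, where $\sigma=\exp(-s\rho^{2/d})$ with $s>0$ fixed. Put*
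$$s_*=\frac{\pi^2}{b}\Big(\frac{d+1}{V_d}\Big)^{2/d}.$$
*Let $Q$ be a cube of volume $1/\rho$, and let $\rho\to\infty$.*

*(a) If $0<\varepsilon<s-s_*$, some estimator is $\exp(-(s-s_*-\varepsilon)\rho^{2/d})$-correct on $Q$ with probability at least $1-\exp(-c\rho^{2/d})$, for a constant $c>0$.*

*(b) If $s<s_*$ and $\delta=o(\rho^{-1/d})$, then for every estimator the probability that $Q$ contains an emitter and the estimate is $\delta$-correct on $Q$ tends to zero.*

*Proof.* Rescale space by $\rho^{1/d}$, so that the density is one and $Q$ becomes $Q_1$. Up to a constant times a fixed power of $\rho$, the ratio of the kernel's transform to the noise level is then
$$\exp\big(\rho^{2/d}(s-\pi^2\|\xi\|_2^2/b)\big). \tag{3.1}$$
Define $r_*$ by $V_dr_*^d=d+1$, so that $s_*=\pi^2r_*^2/b$.

(a) Apply Theorem 2.1 to a ball of radius slightly larger than $r_*$, with $\tau=\exp(-(s-s_*-\varepsilon/2)\rho^{2/d})$ and a sufficiently small accuracy parameter. By (3.1) and Plancherel's theorem, deconvolution estimates each $\int f\,dG$ with a Gaussian error of standard deviation at most $\exp(-(s-s_*-\varepsilon/4)\rho^{2/d})$. There are only polynomially many test functions in $\rho$. All errors are therefore at most $\tau$ with the required probability.

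(b) Let $K$ be a closed ball of radius $r<r_*$ with $\pi^2r^2/b>s$. For twins, the transform of $G'-G$ vanishes on $K$ and is bounded by $C(1+|\xi|)$. By (3.1), the $L^2$ distance of their images, divided by the noise level, tends to zero uniformly. This ratio bounds the total variation distance of the observations. Theorem 2.2 applies. ∎

**Remark 3.4.** For $d=2$ we have $s_*=3\pi/b$. In the sense of Theorem 3.3, the largest resolvable density is thus
$$\rho\sim\frac{b}{3\pi}\log\frac1\sigma\qquad(\sigma\to0).$$
Equivalently, the disc of frequencies that rise above the noise must supply three real measurements per emitter.

## Conclusion

For Poisson distributed emitters with random brightnesses in dimension $d\ge2$, the parameter count is the threshold for recovery from a single image. It replaces the factor $2^d$ of the matrix pencil method by $d+1$, at a noise level independent of the field of view. For Gaussian blur with white noise, it gives a logarithmic density law with an explicit constant. We have not treated the critical density itself, and we leave open whether a practical algorithm attains the threshold.
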